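\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{indentfirst}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bz}{\boldsymbol{0}}

\title{Singularity of random symmetric matrices -- a shorter proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short, self-contained proof that a uniformly random $n\times n$ symmetric $\pm1$ matrix is singular with probability $O(\sqrt{\log n/n})$, simplifying an argument of Ferber. In a separate section we show that the same character sum also leads quickly to the known bound $e^{-\Omega(\sqrt n)}$.
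\end{abstract}

\section{Introduction}

Let $M_n=(m_{ij})$ be an $n\times n$ symmetric matrix whose entries on and above the diagonal are independent and uniform in $\{\pm1\}$. We are interested in upper bounds on
$$p(n)=\Pr[\det M_n=0].$$

The first proof that $p(n)$ tends to zero is due to Costello, Tao, and Vu \cite{CTV}. Their bound was improved by Nguyen \cite{Nguyen}, Vershynin \cite{Vershynin}, and Ferber and Jain \cite{FJ}, and then brought down to $e^{-\Omega(\sqrt n)}$ by Campos, Mattos, Morris, and Morrison \cite{CMMM}. After further progress in \cite{CJMS1,JSS}, Campos, Jenssen, Michelen, and Sahasrabudhe \cite{CJMS2} showed that
$$p(n)=e^{-\Omega(n)}.$$
Recent preprints give a new proof of the exponential bound \cite{LYY} and the sharp rate $(\frac12+o(1))^n$ \cite{OpenAI}.

All of these proofs take considerable work. As far as we know, the simplest proof of a non-trivial bound is that of Ferber \cite{Ferber}, who showed that $p(n)=O(\log^Cn/n^{1/2})$ for some constant $C>0$. The purpose of this note is to give a simpler proof of his theorem, with $C=1/2$.

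\begin{theorem}\label{main}
$p(n)=O\left(\sqrt{\frac{\log n}{n}}\right)$.
\end{theorem}

Our starting point is taken from \cite{Ferber}, which builds on \cite{FJLS,Huang}: we use characters to estimate the expected size of the kernel of $M_n$ modulo a prime $q$. (For fixed primes, such character sums appear earlier in the work of Wood \cite{Wood}.) Ferber treats one potential kernel vector $\ba$ at a time. If $\ba$ has a very large level set, he uses an exposure argument. Otherwise he proves that $M_n\ba$ is nearly uniform, using two counting propositions, a case analysis, and Mantel's theorem.

We instead sum over $\ba$ and the Fourier variable $\bb$ together, and use the fact that they play the same role. A single inequality, Lemma \ref{lemma:key}, holds for every pair $(\ba,\bb)$. If either vector has large support, then this inequality lets us sum over the other one by the binomial theorem. The remaining pairs are so few that no estimate is needed for them. In this way the level sets, the exposure argument, the equidistribution lemma, and the case analysis are all avoided. The complete proof is in Sections \ref{sec:aux} and \ref{sec:main}.

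The same point of view works for much larger primes. We show this in Section \ref{sec:large}, which is not used in the proof of Theorem \ref{main}.

\begin{theorem}\label{large}
There is an absolute constant $c>0$ such that, uniformly over all odd primes $q\le e^{c\sqrt n}$, the expected size of the kernel of $M_n$ over $\Z_q$ is $2+O(e^{-cn})$. Consequently, $p(n)=O(e^{-c\sqrt n})$.
\end{theorem}

The last bound is the theorem of \cite{CMMM}, and only its proof is new. For the distribution of the rank of $M_n$ modulo large primes, obtained by other methods, see \cite{FJSS}.

\section{Auxiliary lemmas}\label{sec:aux}

Throughout, $q$ is an odd prime, $e_q(x)=e^{2\pi ix/q}$, and $K$ is the size of the kernel of $M_n$ over $\Z_q$. For $\ba,\bb\in\Z_q^n$, let $|\ba|$ denote the number of non-zero coordinates of $\ba$, and set
$$\varphi(\ba,\bb)=\E\left[e_q(\bb^TM_n\ba)\right].$$
We have $\bb^TM_n\ba=\sum_{i\le j}c_{ij}m_{ij}$, where $c_{ii}=a_ib_i$ and $c_{ij}=a_ib_j+a_jb_i$ for $i<j$. By independence,
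\begin{equation}\label{eq:product}
\varphi(\ba,\bb)=\prod_{i\le j}\cos\left(\frac{2\pi c_{ij}}{q}\right).
\end{equation}

The following standard observation reduces our problem to a sum of these products.

\begin{observation}\label{obs}
$\displaystyle q\cdot p(n)\le\E[K]=\frac1{q^n}\sum_{\ba,\bb\in\Z_q^n}\varphi(\ba,\bb)$.
\end{observation}

\begin{proof}
If $\det M_n=0$, then $M_n$ is also singular over $\Z_q$, so $K\ge q$. This gives the inequality. For the identity, note that $q^{-n}\sum_{\bb}e_q(\bb^TM_n\ba)$ is the indicator of the event $M_n\ba=\bz$. Now sum over $\ba$ and take expectations.
\end{proof}

Our key lemma bounds each term using only the sizes of the two supports.

\begin{lemma}\label{lemma:key}
For all $\ba,\bb\in\Z_q^n$ we have $|\varphi(\ba,\bb)|\le e^{-|\ba||\bb|/q^2}$.
\end{lemma}

It follows from a count of the non-zero coefficients. The cancelling pairs below also appear in \cite{Ferber}, where they are shown to form a triangle-free graph. We use the fact that this graph is bipartite.

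\begin{proposition}\label{prop:count}
For all $\ba,\bb\in\Z_q^n$, at least $|\ba||\bb|/4$ of the coefficients $c_{ij}$, $i\le j$, are non-zero.
\end{proposition}

\begin{proof}
Let $A$ and $B$ be the supports of $\ba$ and $\bb$. Color $k\in A\cap B$ red if $b_k/a_k\in\{1,\dots,\frac{q-1}2\}$, and blue otherwise. Say that $(i,j)\in A\times B$ \emph{cancels} if $a_ib_j+a_jb_i=0$. In that case $a_jb_i=-a_ib_j\ne0$, so $i,j\in A\cap B$ and $b_i/a_i=-b_j/a_j$. Hence $i$ and $j$ have different colors, and the number of cancelling pairs is at most
$$2\cdot\#\{\text{red}\}\cdot\#\{\text{blue}\}\le\tfrac12|A\cap B|^2\le\tfrac12|A||B|.$$
Each of the other pairs in $A\times B$ gives a non-zero coefficient, and each coefficient comes from at most two ordered pairs.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemma:key}]
Since $q$ is odd, every factor in \eqref{eq:product} with $c_{ij}\ne0$ has absolute value at most $\cos(\pi/q)\le e^{-\pi^2/(2q^2)}\le e^{-4/q^2}$. By Proposition \ref{prop:count} there are at least $|\ba||\bb|/4$ such factors.
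\end{proof}

\section{Proof of Theorem \ref{main}}\label{sec:main}

Let $n$ be large and put $Q=\sqrt{n/(6\log n)}$. By Bertrand's postulate there is a prime $q$ with $Q/2\le q\le Q$. We bound the sum in Observation \ref{obs}.

There are at most $2^nq^{n/3}$ vectors with support of size at most $n/3$. As $|\varphi|\le1$, the pairs with $|\ba|,|\bb|\le n/3$ contribute at most $4^nq^{2n/3}$.

If $|\ba|>n/3$, then $|\ba|/q^2\ge2\log n$, and Lemma \ref{lemma:key} gives
$$\sum_{\bb}|\varphi(\ba,\bb)|\le\sum_{\bb}n^{-2|\bb|}=\left(1+\frac{q-1}{n^2}\right)^n\le e^{q/n}.$$
So the pairs with $|\ba|>n/3$ contribute at most $q^ne^{q/n}$. By symmetry, the same is true of the pairs with $|\bb|>n/3$. Altogether,
$$q\cdot p(n)\le\left(\frac{4}{q^{1/3}}\right)^n+2e^{q/n}=2+o(1).$$
Since $q\ge Q/2$, the theorem follows. \qed

\section{Proof of Theorem \ref{large}}\label{sec:large}

For larger $q$ we read a pair $(\ba,\bb)$ as a sequence of points $z_i=(a_i,b_i)$ in the plane $G=\Z_q^2$, and sum over the points one at a time. We will see that all but a few choices of the next point shrink the total weight of the later ones. This is the idea of the Kleitman--Winston method \cite{KW}, and related arguments are used in \cite{CMMM,CJMS1}. The few exceptional choices are counted by a variant of the level set argument of Hal\'asz \cite{Halasz}.

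For $x,y\in G$, let
$$\langle x,y\rangle=x_1y_2+x_2y_1\qquad\text{and}\qquad w(x,y)=\left|\cos\left(2\pi\langle x,y\rangle/q\right)\right|.$$
This bilinear form is symmetric and non-degenerate, and \eqref{eq:product} gives
\begin{equation}\label{eq:pairs}
|\varphi(\ba,\bb)|\le\prod_{i<j}w(z_i,z_j).
\end{equation}

By a \emph{line} we mean a one-dimensional subspace of $G$. Call $f\colon G\to[0,1]$ \emph{spread} if $f(0)=1$ and the sum of $f$ over every line is at most $3q/4$. Write $\|f\|=\sum_xf(x)$ and $f_y(x)=f(x)w(x,y)$. If $f$ is spread, then so is $f_y$, and $1\le\|f_y\|\le\|f\|\le q^2$. Finally, fix $\delta=1/150$ and $\varepsilon=\delta^2/2$.

\begin{proposition}\label{prop:shrink}
If $f$ is spread and $\|f\|\ge0.9q$, then the set
$$T=\{y\in G:\|f_y\|\ge(1-\varepsilon)\|f\|\}$$
has size at most $q/2$.
\end{proposition}

\begin{proof}
Let $\xi$ be a random point of $G$ with distribution $f/\|f\|$, and define
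$$d(y)=\left(\E\left[\sin^2(2\pi\langle\xi,y\rangle/q)\right]\right)^{1/2}.$$
Since $|\sin(\alpha\pm\beta)|\le|\sin\alpha|+|\sin\beta|$, Minkowski's inequality gives $|d(y+y')-d(y)|\le d(y')$. Since $\sin^2\alpha\le2(1-|\cos\alpha|)$, we have $d\le\delta$ on $T$.

Let $D=\{y:d(y)\le1/2\}$. For $y\in D$, the real part of $\E[e_q(2\langle\xi,y\rangle)]$ is $1-2d(y)^2\ge1/2$. By Parseval's identity,
$$\frac{|D|}4\le\sum_{y\in G}\left|\E[e_q(2\langle\xi,y\rangle)]\right|^2=\frac{q^2}{\|f\|^2}\sum_xf(x)^2\le\frac{q^2}{\|f\|}.$$
Thus $|D|\le5q$, and it is enough to find ten disjoint translates of $T$ inside $D$.

We may assume that $T$ contains some $y\ne0$. The set $\{x:\langle x,y\rangle=0\}$ is a line, so it contains $\xi$ with probability at most $0.75/0.9=5/6$. Therefore
$$\frac1q\sum_{t\in\Z_q}d(ty)^2=\frac12\Pr[\langle\xi,y\rangle\ne0]\ge\frac1{12}.$$
It follows that the sequence $d(0),d(y),d(2y),\dots$, which starts at $0$ and moves in steps of at most $\delta$, eventually exceeds $1/4>36\delta$. Hence for each $j=0,\dots,9$ there is a point $u_j$ with $4j\delta\le d(u_j)\le(4j+1)\delta$. On $u_j+T$ the function $d$ takes values in $[(4j-1)\delta,(4j+2)\delta]$. These ten intervals are disjoint and lie below $1/2$, as required.
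\end{proof}

\begin{lemma}\label{lemma:induction}
Let $\ell=2\varepsilon^{-1}\log q$. For every spread $f$ and every $k\ge0$,
$$S_k(f):=\sum_{z_1,\dots,z_k\in G}\ \prod_if(z_i)\prod_{i<j}w(z_i,z_j)\le(0.9q)^k\|f\|^{\ell}.$$
\end{lemma}

\begin{proof}
We use induction on $k$. Since $S_k(f)\le\|f\|^k$ and $\|f\|\ge1$, the claim is clear if $k=0$ or $\|f\|<0.9q$. Otherwise, we fix $z_1=y$ and apply the induction hypothesis and then Proposition \ref{prop:shrink}:
\begin{align*}
S_k(f)=\sum_yf(y)S_{k-1}(f_y)&\le(0.9q)^{k-1}\sum_y\|f_y\|^\ell\\
&\le(0.9q)^{k-1}\|f\|^\ell\left(\frac q2+q^2(1-\varepsilon)^\ell\right).
\end{align*}
The last factor is at most $q/2+1\le0.9q$.
\end{proof}

We can now estimate the sum in Observation \ref{obs}. Assume that $n\ge2$. The pairs with $\ba=\bz$ or $\bb=\bz$ contribute exactly $2q^n-1$.

For any other pair, let $V$ be the span of $z_1,\dots,z_n$. Then $V$ is either $G$ or a line other than the two axes, and in both cases $\langle\cdot,\cdot\rangle$ is non-degenerate on $V$. Choose $r<s$ such that $z_r$ and $z_s$ span $V$, and let
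$$f(x)=\mathbf 1_V(x)\,w(x,z_r)\,w(x,z_s).$$
This function is spread. Indeed, $f(0)=1$, and a line not contained in $V$ meets $V$ only at $0$. A line contained in $V$ is mapped bijectively onto $\Z_q$ by $\langle\cdot,z_r\rangle$ or by $\langle\cdot,z_s\rangle$. By Cauchy--Schwarz, the sum of $f$ over such a line is at most $\sum_{t\in\Z_q}|\cos(2\pi t/q)|\le q/\sqrt2<3q/4$.

There are at most $n^2q^4$ choices for $(r,s,z_r,z_s)$, and each of them determines $f$. For a fixed choice, \eqref{eq:pairs} and Lemma \ref{lemma:induction} show that the sum of $|\varphi|$ over the other $n-2$ points, all of which lie in $V$, is at most $S_{n-2}(f)\le(0.9q)^{n-2}q^{2\ell}$. Hence
$$\left|\E[K]-2\right|\le q^{-n}+n^2q^2\cdot0.9^{\,n-2}\cdot e^{4\varepsilon^{-1}\log^2q}.$$
If $c>0$ is a small enough constant and $\log q\le c\sqrt n$, then the right-hand side is $O(e^{-cn})$. The bound on $p(n)$ follows from Observation \ref{obs} by taking a prime $q$ between $\frac12e^{c\sqrt n}$ and $e^{c\sqrt n}$. \qed

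\end{document}
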